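# On the Limits of Destination Routing with Multiple Traffic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

An operator who cannot predict traffic may list $n$ plausible traffic matrices and seek one set of destination-based routes that serves them all. Zhang, Liu, Gong, Kurose, Moll and Towsley proved that the existence of such routes is NP-hard to decide for $n=2$. For directed networks, we determine both the approximation threshold and the exact complexity of this problem. Routing the sum of the matrices approximates the optimal maximum link utilization within a factor $n$. We prove that, for every fixed $n\ge2$ and $\varepsilon>0$, achieving a factor $n-\varepsilon$ is NP-hard, even with unit capacities, one destination, and one nonzero entry per matrix. We also show that the supremum of the ratio between the optimal utilizations of destination routing and source-destination routing is $n$, already on planar acyclic networks. Exact feasibility with two matrices is complete for the existential theory of the reals when the splitting fractions are real. When they must be rational, as in the original formulation, it is equivalent to Hilbert's tenth problem over $\mathbb Q$. By the negative solution of that problem in two 2026 preprints, the original formulation is undecidable, and so does not belong to NP as had been claimed.

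## I. Introduction

A router that practices *destination routing* keeps one list of splitting fractions per destination and applies it to all packets, wherever they came from. Under source-destination routing, also called *flow routing*, it may keep a separate list for each source. For a single traffic matrix (TM), the two approaches achieve the same optimum, and that optimum can be found by convex programming [2] [3].

Forwarding tables usually outlive the traffic pattern for which they were computed. Zhang *et al.* [1] therefore asked for one set of routes that serves $n$ given TMs. They showed that flow routing remains a convex problem, whereas destination routing does not. Their main complexity result, Theorem V.1 of [1], states that feasibility of two TMs under destination routing is NP-complete. They then turned to a heuristic that routes a weighted mixture of the TMs.

This leaves two questions open. First, hardness of exact feasibility does not exclude routes that overload links by only one percent. A simple mixture guarantees a factor $n$, and one would like to know how much better an efficient algorithm can do. Second, membership in NP requires short certificates, and [1] gives no bound on the length of the fractions in a feasible solution.

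We answer both questions for directed networks. Our main result is that, unless P = NP, the factor $n$ cannot be improved by any constant, for any $n\ge2$. Even when feasible routes are promised to exist, it is NP-hard to find routes that fit into $n-\varepsilon$ times the capacity. The proof rests on the observation that streams which cannot cross one another mix only slowly. The same observation shows that destination routing can need $n-\varepsilon$ times the capacity of flow routing. For the second question, we show that two TMs can simulate any system of quadratic inequalities on the unit cube. Feasibility with real fractions is thus $\exists\mathbb R$-complete, and feasibility with rational fractions is equivalent to Hilbert's tenth problem over $\mathbb Q$. The hardness half of the theorem in [1] is thereby strengthened, and its membership half is corrected.

Section II places these results among earlier work. Section III fixes the model and records the factor-$n$ algorithm. Section IV proves the matching lower bounds, and Section V treats exact feasibility. Section VI summarizes the results and lists open problems.

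## II. Context and Related Work

The closest work is [1]. Its reduction from 3SAT uses many destinations, and no approximation gap is stated. It also gives a three-node example on which flow routing is feasible and destination routing is not.

Chiesa, Rétvári and Schapira [4] study loop-free destination routing, dividing the utilization under each TM by the optimum for that TM. By a reduction from number partitioning, they prove exact optimization NP-hard with two TMs, two sources and one destination. They also exhibit a ratio of $\Omega(|V|)$ to the per-TM optimum, using $\Theta(|V|)$ TMs and an argument that relies on loops being forbidden. Our lower bounds hold whether or not loops are allowed. Finally, they ask how hard it is to choose splitting fractions inside a prescribed acyclic graph. Theorem V.1 below settles the feasibility version of that question for two listed TMs.

Oblivious routing [5] allows routes to depend on the source, and robust design with dynamic routing [6] allows them to depend on the TM. Neither has the constraint studied here, that streams which meet at a node leave it in the same proportions.

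Several of our tools are borrowed. Placing instances of the directed two-paths problem [7] at the crossings of a grid is due to Guruswami *et al.* [8]; see [9] for single-sink unsplittable and confluent flows. Those arguments concern traffic that may not split. Ours may split arbitrarily, and the new step is a bound on the amount of mixing that splitting can achieve (Lemma IV.5). Lemma IV.4 is a $2\times2$ case of the total positivity studied by Karlin and McGregor [10] and Fomin [11]. The topology in Theorem IV.8 comes from [5].

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. We reduce from a complete problem of Abrahamsen, Adamaszek and Miltzow [12]. Related completeness results are known for parametric Markov models [13], in which many states can share a parameter. A routing fraction belongs to one node only, so we must copy values through capacity constraints, somewhat as Itai [14] does when simulating linear programs by two-commodity flows.

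To confine rational solutions to a bounded region, we adapt an idea of R. M. Robinson ([15, §II.7]; see also [16, Remark 1.2]). The undecidability of Hilbert's tenth problem over $\mathbb Q$ is due to OpenAI [17], with a stronger result by Bhargava and Burungale [18]. Both are preprints, and only Corollary V.4 depends on them.

## III. Problem Formulation

We use the model of [1]. This section lists the notation, states the problems, and gives the upper bound that Section IV will match.

### A. Notation

**Network:** $G=(V,E)$ is a strongly connected directed graph. Link $(k,l)$ has a positive integer capacity $c_{kl}$.

**Traffic matrices:** $R_1,\dots,R_n$ have nonnegative integer entries. $R_y(i,j)$ is the demand from $i$ to $j\ne i$ under TM $y$.

**Destination routes:** $\Phi=\{\phi_{kl}(j)\}$, where node $k$ sends the fraction $\phi_{kl}(j)$ of its traffic for $j$ over link $(k,l)$. We require:

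1) $\phi_{kl}(j)\ge0$, and $\phi_{jl}(j)=0$;
2) $\sum_l\phi_{kl}(j)=1$ for $k\ne j$;
3) every node has a path to $j$ along links with $\phi_{kl}(j)>0$.

Loops are permitted. We call $\Phi$ *loop-free* if, for each $j$, the links with $\phi_{kl}(j)>0$ form an acyclic graph.

**Data rates:** The node rates and link rates under $R_y$ are defined by

$$t_{y,k}(j)=R_y(k,j)+\sum_l t_{y,l}(j)\phi_{lk}(j),\qquad f_{y,kl}=\sum_j t_{y,k}(j)\phi_{kl}(j).\tag{1}$$

A packet for $j$ follows a Markov chain which, by condition 3, is absorbed at $j$ with probability one. Hence (1) has a unique solution, and this solution is linear in $R_y$ with nonnegative coefficients.

**Flow routes:** These are defined in the same way, with separate fractions for each source-destination pair.

**Utilization:** $U(\Phi)=\max_{y,(k,l)}f_{y,kl}/c_{kl}$. Routes are *feasible* if $U(\Phi)\le1$. We write $U^{DO}$ and $U^{FO}$ for the infimum of $U$ over destination routes and over flow routes. Thus $U^{FO}\le U^{DO}$.

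**Elementary instances:** An instance is *elementary* if all capacities equal 1 and each $R_y$ has exactly one nonzero entry $R_y(s_y,d)$, with the same destination $d$ for all $y$.

In all our constructions, the traffic is destined to one node $d$, which every node can reach. Strong connectivity is obtained by adding links from $d$ to all other nodes. These links never carry traffic. We omit them, and the words "acyclic" and "planar" refer to the graph without them. Routes to other destinations carry no traffic either, and may follow shortest-path trees.

### B. The Problems

The approximation problem is to compute rational destination routes with $U(\Phi)\le\rho\,U^{DO}$, for $\rho$ as small as possible. The decision problem has two versions.

**Problem:** F2TDR$_{\mathbb K}$, for $\mathbb K=\mathbb Q$ or $\mathbb K=\mathbb R$.
**Instance:** A network and two TMs.
**Question:** Do feasible destination routes exist with all fractions in $\mathbb K$?

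The problem called F2TDR in [1] is F2TDR$_{\mathbb Q}$.

### C. Routing the Sum of the TMs

The following bound is not new in substance. It is the utilization analogue of the domination argument in Theorem V.2 of [1].

**Theorem III.1:** For any instance with $n$ TMs, one can compute in polynomial time loop-free rational destination routes with $U(\Phi)\le nU^{FO}\le nU^{DO}$.

*Proof:* Let $S=\sum_yR_y$. By linear programming, minimize $\lambda$ over nonnegative flows $F(j)$, $j\in V$, such that $F(j)$ delivers the demands $S(\cdot,j)$ to $j$, has no flow leaving $j$, and satisfies $\sum_jF_{kl}(j)\le\lambda c_{kl}$. Summing the rates of any flow routes over the $n$ TMs shows that the optimum has $\lambda\le nU^{FO}$.

Cancel all cycles in each $F(j)$. At a node with positive outflow, split in proportion to $F(j)$. At every other node except $j$, use the next hop of a shortest-path tree to $j$. Nodes of the first kind forward only to nodes of the first kind or to $j$, so the routes are loop-free. By uniqueness in (1), their rates under $S$ are given by $F$. Since $R_y\le S$ entrywise, $U(\Phi)\le\lambda$. ■

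## IV. Approximate Destination Routing with Multiple TMs

In this section we show that Theorem III.1 is tight, both as an approximation guarantee and as a comparison with flow routing.

**Theorem IV.1:** Fix $n\ge2$ and $0<\varepsilon<1$. For elementary instances with $n$ TMs, it is NP-hard to distinguish between the following cases.

1) There are feasible loop-free destination routes in which the sources split evenly and every other node uses a single next hop.
2) $U^{DO}>n-\varepsilon$, with real fractions and loops allowed.

Consequently, unless P = NP, no polynomial-time algorithm approximates $U^{DO}$ within a factor $n-\varepsilon$.

**Theorem IV.2:** For every $n\ge2$ and $\varepsilon>0$, there is an elementary instance with $n$ TMs on a planar acyclic network for which $U^{FO}=1$ and $U^{DO}>n-\varepsilon$.

Both theorems come from one construction. Its final links are feasible only if each is shared equally among the $n$ TMs. To reach them in this way, the streams must either cross or mix. We will see that mixing is too slow.

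### A. The Network

A *box* is a directed graph $H$ with input nodes $p_1,p_2$ and output nodes $q_1,q_2$, not necessarily distinct. We require that $p_1$ can reach $q_2$, that $p_2$ can reach $q_1$, and that every node can reach an output node. The box is *crossable* if it contains node-disjoint paths from $p_1$ to $q_2$ and from $p_2$ to $q_1$. The box consisting of a single node is not crossable.

Fortune, Hopcroft and Wyllie [7] proved that it is NP-complete to decide whether a directed graph has node-disjoint paths joining two given ordered pairs of terminals. Deciding whether a box is crossable is therefore NP-hard. Indeed, if one of the pairs is not connected, we replace the graph by the single-node box. Otherwise, we delete the nodes that reach no output.

Let $m\ge1$ and $N=nm$. Define a permutation of $\{1,\dots,N\}$ by

$$\sigma\big((y-1)m+r\big)=(r-1)n+y,\qquad 1\le y\le n,\quad 1\le r\le m.\tag{2}$$

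We call positions $(y-1)m+1,\dots,ym$ *block $y$*. Odd-even transposition sort [19, §5.3.4] sorts any $N$ keys in $N$ rounds, each of which exchanges some disjoint pairs of adjacent keys that are out of order. Run it on $\sigma(1),\dots,\sigma(N)$, and let $X_\tau$ be the set of pairs of positions exchanged in round $\tau$.

The instance $G(H,n,m)$ has sources $s_1,\dots,s_n$, nodes $v_i^\tau$ for $1\le i\le N$ and $0\le\tau\le N$, gathering nodes $g_1,\dots,g_m$, and the destination $d$. We call $\tau$ the *level* of $v_i^\tau$. These nodes are connected as follows.

1) Source $s_y$ has a link to $v_i^0$ for every $i$ in block $y$.
2) For each $\{i,i+1\}\in X_\tau$, we add a fresh copy of $H$ and the links $(v_i^{\tau-1},p_1)$, $(v_{i+1}^{\tau-1},p_2)$, $(q_1,v_i^\tau)$ and $(q_2,v_{i+1}^\tau)$.
3) For each position $i$ in no pair of $X_\tau$, we add the link $(v_i^{\tau-1},v_i^\tau)$.
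4) Node $v_i^N$ has a link to $g_r$, where $(r-1)n<i\le rn$. Each $g_r$ has a link to $d$.

All capacities are 1, and the only nonzero entry of $R_y$ is $R_y(s_y,d)=m$.

**Lemma IV.3:** In $G(H,n,m)$ we have $U^{FO}=1$. If $H$ is crossable, then case 1 of Theorem IV.1 holds.

*Proof:* Source $s_y$ sends $m$ units over $m$ links, so all routes have utilization at least 1.

Following the key $\sigma(i)$ through the sort gives a path $P_i$ from $v_i^0$ to $v_{\sigma(i)}^N$. It traverses each box that it meets from $p_1$ to $q_2$ or from $p_2$ to $q_1$. The keys of one block are initially in increasing order, so no two of them are ever exchanged. The $m$ paths of a block are thus node-disjoint. By (2), they lead to $m$ different gathering nodes. Sending one unit from $s_y$ along each path of block $y$ gives flow routes with utilization 1.

If $H$ is crossable, use its two disjoint paths in every copy. All $N$ paths are then node-disjoint, so each of their nodes has a single next hop, independent of the source. The unused nodes follow a shortest-path tree to $d$. As in Theorem III.1, this creates no loop. ■

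### B. Streams That Cannot Cross

Fix destination routes $\Phi$ and a copy of $H$ that is left by just two links, one at $q_1$ and one at $q_2$, with distinct heads. Let $\alpha_1$ and $\alpha_2$ be the probabilities that a packet at $p_1$ and at $p_2$, respectively, leaves the copy by the first of these links.

**Lemma IV.4:** If $H$ is not crossable, then $\alpha_1\ge\alpha_2$.

*Proof:* For a node $v$ of the copy, let $h(v)$ be the probability of leaving by the first link. Put $h=1$ at the head of that link and $h=0$ at the head of the other. Suppose that $\alpha_1<\alpha_2$.

Let $W$ be the set of nodes reachable from $p_2$ by a path inside the copy on which $h\ge\alpha_2$ throughout. A packet started at $p_2$ leaves $W$ with probability one. By the Markov property, the expected value of $h$ at its first node outside $W$ is $\alpha_2$. If $q_1\notin W$, this node is either a node of the copy with $h<\alpha_2$, or the head of the second link, where $h=0<\alpha_2$. That is impossible. So there is a path from $p_2$ to $q_1$ on which $h\ge\alpha_2$.

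The same argument applied to $1-h$ gives a path from $p_1$ to $q_2$ on which $h\le\alpha_1$. The two paths are node-disjoint, which contradicts the hypothesis. ■

The next lemma says that very little traffic ends up out of its initial order. Note that the sum of $a_ib_j$ over all pairs $i,j$ is $m^2$, whereas the bound in (3) is linear in $m$.

**Lemma IV.5:** Suppose that $H$ is not crossable and that $U(\Phi)\le n$ in $G(H,n,m)$. For $y<z$, let $a_i$ and $b_i$ be the rates at $v_i^N$ under $R_y$ and $R_z$. Then

$$\sum_{i\ge j}a_ib_j\le4n^2N.\tag{3}$$

*Proof:* See Appendix A. ■

**Lemma IV.6:** If $H$ is not crossable, all destination routes in $G(H,n,m)$ satisfy

$$U(\Phi)\ge n-\frac{8n^{5/2}}{\sqrt m}.\tag{4}$$

*Proof:* We may assume that $U(\Phi)\le n$. Put $\delta=3n\sqrt N=3n^{3/2}\sqrt m$. If $2\delta\ge m$, the right side of (4) is negative, so assume that $2\delta<m$.

Under $R_y$, the rates at level $N$ sum to $m$. Let $l_y$ be the least index such that positions $1,\dots,l_y$ together carry at least $\delta$. Let $r_y$ be the greatest index such that positions $r_y,\dots,N$ together carry at least $\delta$. Less than $\delta$ lies before $l_y$, and less than $\delta$ lies after $r_y$. The interval $I_y=[l_y,r_y]$ is therefore nonempty and carries more than $m-2\delta$ under $R_y$.

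Suppose that $r_y\ge l_z$ for some $y<z$. The terms of (3) with $i\ge r_y$ and $j\le l_z$ then sum to at least $\delta^2=9n^2N$, a contradiction. Hence $I_1,\dots,I_n$ are pairwise disjoint, and some $I_y$ has at most $N/n=m$ positions.

These consecutive positions feed at most $m/n+2$ gathering nodes. Under $R_y$, one of the links from these nodes to $d$ carries at least

$$\frac{m-2\delta}{m/n+2}\ \ge\ n\left(1-\frac{2\delta+2n}{m}\right).$$

Since $2\delta+2n\le8n^{3/2}\sqrt m$, this proves (4). ■

*Proof of Theorems IV.1 and IV.2:* Take $m=\lceil256n^5/\varepsilon^2\rceil$. The instance $G(H,n,m)$ is elementary, contains at most $N^2$ copies of $H$, and can be built in polynomial time. If $H$ is crossable, Lemma IV.3 gives case 1. Otherwise, Lemma IV.6 gives $U^{DO}\ge n-\varepsilon/2$, which is case 2. An $(n-\varepsilon)$-approximation algorithm would distinguish the cases, because the utilization of its output can be computed from (1). This proves Theorem IV.1.

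For Theorem IV.2, let $H$ be the single-node box. The network is then acyclic. For a planar drawing, put $v_i^\tau$ at the point $(\tau,i)$ and the box for $\{i,i+1\}\in X_\tau$ at $(\tau-\frac12,i+\frac12)$. Put the sources in order on the left, and the gathering nodes in order on the right, followed by $d$. Lemmas IV.3 and IV.6 give the two claims. ■

In these instances, each TM taken alone has optimal utilization exactly 1. Theorem IV.1 therefore also holds for the normalized loop-free objective of [4], with $n$ listed TMs.

### C. Expected Cost and Unbounded $n$

The objective of [1] is an expected $M/M/1$ cost. Let $\psi(x)=x/(1-x)$ for $0\le x<1$, and $\psi(x)=\infty$ for $x\ge1$. With equally weighted TMs and all capacities multiplied by $\beta$, this cost is

$$A_\beta(\Phi)=\frac1n\sum_y\sum_{(k,l)\in E}\psi\!\left(\frac{f_{y,kl}}{\beta c_{kl}}\right).$$

The threshold $n$ now appears as the extra capacity that an efficient method needs.

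**Corollary IV.7:** Fix $n\ge2$.

(a) Fix $1\le\beta<n$. Unless P = NP, no polynomial-time algorithm finds destination routes with finite $A_\beta$ on every instance that has destination routes with finite $A_1$.

(b) If $\hat\Phi$ minimizes the cost of the mean TM $\frac1n\sum_yR_y$ at the original capacities, then $A_n(\hat\Phi)\le A_1(\Phi)$ for all $\Phi$.

*Proof:* (a) Choose a rational $\gamma>1$ with $n-1<\beta\gamma<n$. Apply Theorem IV.1 with $\varepsilon=n-\beta\gamma$, change all capacities to $\gamma$, and scale the data to integers. In case 1, some routes have finite $A_1$. In case 2, all routes have infinite $A_\beta$.

(b) Let $\hat f_{kl}=\frac1n\sum_yf_{y,kl}$, and let $\hat A(\Phi)=\sum_{(k,l)}\psi(\hat f_{kl}/c_{kl})$ be the cost of the mean TM. Since $f_{y,kl}/n\le\hat f_{kl}$, we have $A_n(\hat\Phi)\le\hat A(\hat\Phi)\le\hat A(\Phi)$. Convexity of $\psi$ gives $\hat A(\Phi)\le A_1(\Phi)$. ■

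When the number of TMs is not fixed, a smaller construction gives hardness in terms of the network size.

**Theorem IV.8:** Fix $0<\gamma<1/2$. If $n$ is part of the input, it is NP-hard to approximate $U^{DO}$ within $|V|^{1/2-\gamma}$, even with unit capacities and one destination.

*Proof:* Take nodes $g_1,\dots,g_n$, each with a link to $d$. For each pair $y<z$, add a copy of $H$, the links $(q_1,g_y)$ and $(q_2,g_z)$, and the demands $R_y(p_1,d)=R_z(p_2,d)=1$.

If $H$ is crossable, route along its disjoint paths. Under $R_y$, each $g_z$ with $z\ne y$ receives one unit, so $U^{DO}\le1$.

Suppose that $H$ is not crossable. The copy for $y<z$ sends $\alpha_1$ to $g_y$ under $R_y$, and $1-\alpha_2$ to $g_z$ under $R_z$. By Lemma IV.4, these amounts sum to at least 1. Hence $\sum_yf_{y,g_yd}\ge n(n-1)/2$, and $U^{DO}\ge(n-1)/2$.

Finally, $|V|\le n^2|V(H)|$. Taking $n$ to be a sufficiently large polynomial in $|V(H)|$ gives $(n-1)/2>|V|^{1/2-\gamma}$. ■

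## V. Exact Feasibility with Two TMs

We now return to the decision problem. Let H10($\mathbb Q$) be the problem of deciding whether a multivariate polynomial with integer coefficients has a rational zero.

**Theorem V.1:**

(a) F2TDR$_{\mathbb R}$ is $\exists\mathbb R$-complete.

(b) F2TDR$_{\mathbb Q}$ and H10($\mathbb Q$) reduce to each other by computable many-one reductions.

(c) Some instances have feasible destination routes, but none with rational fractions.

The hardness statements and (c) hold for elementary instances on acyclic networks in which every path has at most four links.

The proof uses a translation in each direction. A *quadratic system* is a finite list of inequalities $P(x_1,\dots,x_k)\le0$, where $k\ge1$ and each $P$ has integer coefficients and degree at most two. Its solutions are sought in $[0,1]^k$. We measure its size with the coefficients written in unary.

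**Lemma V.2:** From a quadratic system one can construct, in polynomial time, an elementary instance with two TMs on an acyclic network whose paths have at most four links. For both $\mathbb K=\mathbb Q$ and $\mathbb K=\mathbb R$, the instance has feasible destination routes over $\mathbb K$ if and only if the system has a solution over $\mathbb K$.

*Proof:* Call $x_i$ and $1-x_i$ *literals*. Using the identities

$$-x=(1-x)-1,\qquad -xx'=x(1-x')+(1-x)-1,$$

and repeating terms according to their coefficients, we rewrite each inequality as

$$T_1+\dots+T_r\le c.\tag{5}$$

Here each $T_i$ is a literal or a product of two literals, and $c$ is an integer. If $c<0$, the inequality has no solution, and we replace it by $x_1+(1-x_1)\le0$. We may thus assume that $c\ge0$.

*Supplies.* We write the rates of a link under $R_1$ and $R_2$ as a pair. Each node will be given a *supply* in $\{0,1\}^2$, which is $(0,0)$ unless stated otherwise. Source $s_y$ has a link to every node whose supply is 1 in coordinate $y$, and $R_y(s_y,d)$ is the number of these links. All capacities are 1. Feasible routes must therefore split evenly at the sources, so that every node receives exactly its supply from them.

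A *splitter* is a node with two outgoing links, called main and side. We write $\theta$ for its fraction on the main link. A *checker* is a node whose only outgoing link goes to $d$. In feasible routes, a checker receives at most 1 under each TM.

*Labels.* During the construction, some links are *open*, meaning that their heads have not yet been chosen. Each open link receives a *label*, which is a pair of polynomials mapping $[0,1]^k$ to $[0,1]$.

We start with one splitter of supply $(1,1)$ for each variable, and identify $x_i$ with its fraction $\theta$. Its two links are open, with labels $(x_i,x_i)$ and $(1-x_i,1-x_i)$. We maintain two properties.

- **(S)** In all feasible routes, every labelled link carries at least its label, in both coordinates.
- **(C)** For every $x\in[0,1]^k$, the *canonical* fractions specified below make every labelled link carry exactly its label, and overload no link built so far.

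Both hold at the start. We use three gadgets, each of which consumes open links and creates new ones.

*Separate.* This gadget consumes a link labelled $(u,w)$. Add a checker and two splitters, with supplies $(1,0)$ and $(0,1)$ and fractions $\theta_1$ and $\theta_2$. The consumed link and both side links enter the checker. The main links are labelled $(u,0)$ and $(0,w)$.

Feasibility at the checker gives $u+1-\theta_1\le1$ and $w+1-\theta_2\le1$. So $\theta_1\ge u$ and $\theta_2\ge w$, which is (S). The canonical fractions are $\theta_1=u$ and $\theta_2=w$. The checker then receives $(1,1)$, and (C) holds.

*Double.* This gadget consumes a link labelled $(u,0)$ or $(0,u)$. Add a checker and a splitter of supply $(1,1)$. The consumed link and the side link enter the checker. The main link is labelled $(u,u)$.

Feasibility gives $u+1-\theta\le1$, which is (S). The canonical fraction is $\theta=u$. The checker then receives $(1,1-u)$ or $(1-u,1)$, and (C) holds.

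*Multiply.* This gadget consumes two links, labelled $(u,0)$ and $(0,w)$. Add a checker and a splitter of supply $(0,1)$. The first link enters the splitter. The second link and the side link enter the checker. The main link is labelled $(uw,w)$.

In feasible routes, the splitter receives at least $(u,1)$. Under $R_2$, the checker gives $w+1-\theta\le1$, so $\theta\ge w$. The same fraction applies under $R_1$. The main link thus carries at least $(uw,w)$, which is (S). The canonical fraction is $\theta=w$. The checker then receives $(u(1-w),1)$, and (C) holds.

*Assembly.* One Separate followed by two Doubles turns a link labelled $(u,u)$ into two such links. In this way we make one link labelled $(u,u)$ for each occurrence of a literal $u$ in the system.

For a term $T=u$, one Separate gives a link labelled $(T,0)$. For a term $T=uw$, two Separates give links labelled $(u,0)$ and $(0,w)$. A Multiply and a further Separate then give a link labelled $(T,0)$.

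For each inequality (5), add a *test node* of supply $(1,0)$. It receives the links labelled $(T_1,0),\dots,(T_r,0)$ and is joined to $d$ by $c+1$ new internally disjoint two-link paths. Finally, every remaining open link enters a new checker of its own.

The only links between splitters run from a splitter of Separate to a splitter of Multiply. Test nodes are fed only by $s_1$ and by splitters of Separate. So the network is acyclic, and its paths have at most four links. Its size is linear in the size of the system.

*Correctness.* Given feasible routes, (S) shows that the test node for (5) receives at least $1+\sum_iT_i(x)$ under $R_1$. Its outgoing capacity is $c+1$, so (5) holds. Thus $x$ is a solution, and its coordinates are fractions of the routes.

Conversely, given a solution $x$, use the canonical fractions, and split evenly at the sources and test nodes. By (C) and (5), these routes are feasible. They are rational whenever $x$ is. ■

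**Lemma V.3:** From any instance one can construct, in polynomial time, a system of polynomial equations and non-strict inequalities with integer coefficients. For both $\mathbb K=\mathbb Q$ and $\mathbb K=\mathbb R$, it is solvable over $\mathbb K$ if and only if the instance has feasible destination routes over $\mathbb K$.

*Proof:* See Appendix B. ■

*Proof of Theorem V.1:* Throughout, we regard an equation as a pair of inequalities.

(a) Membership follows from Lemma V.3. By [12], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ has a solution with all variables in $[1/2,2]$. Substitute $\xi=(1+3x)/2$ for each variable, and multiply each equation by 4. The result is a quadratic system with bounded coefficients, to which Lemma V.2 applies.

(b) Every nonnegative rational is a sum of four rational squares. Over $\mathbb Q$, each inequality of Lemma V.3 can therefore be replaced by an equation with four new variables. Summing the squares of all the equations gives an instance of H10($\mathbb Q$).

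For the converse, let $F\in\mathbb Z[\xi_1,\dots,\xi_k]$ have degree at most $D$. Consider the following two polynomial equations in variables $x_1,\dots,x_k,h,v\in[0,1]$:

$$h^DF\!\left(\frac{2x_1-1}{h},\dots,\frac{2x_k-1}{h}\right)=0,\qquad h^2+2v^2=1.\tag{6}$$

A rational solution has $h\ne0$, since $\sqrt2$ is irrational. It therefore yields a rational zero of $F$.

Now let $\xi$ be a rational zero of $F$. For every rational $r$ with $0<r<1/\sqrt2$, the point

$$(h,v)=\left(\frac{1-2r^2}{1+2r^2},\ \frac{2r}{1+2r^2}\right)$$

lies in $(0,1]^2$ and satisfies the second equation. Moreover, $h\to0$ as $r\to1/\sqrt2$. Choose $r$ so that $h|\xi_i|\le1$ for all $i$, and put $x_i=(1+h\xi_i)/2$. This is a rational solution of (6).

To make (6) quadratic, repeatedly introduce a new variable constrained to equal a product of two existing ones. Such products of rationals in $[0,1]$ are again rationals in $[0,1]$, so rational solvability is unchanged. Lemma V.2 completes the reduction.

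(c) Apply Lemma V.2 to the equation $2x^2=1$. ■

The main theorem of [17] states that no algorithm decides H10($\mathbb Q$). This is also a consequence of [18, Theorem A and Corollary 1.2], where $\mathbb Z$ is shown to be a Diophantine subset of $\mathbb Q$. Combining either result with Theorem V.1(b) gives the following.

**Corollary V.4 (using [17] or [18]):** F2TDR$_{\mathbb Q}$ is undecidable, even for elementary instances on acyclic networks whose paths have at most four links.

The membership argument in [1] verifies given fractions by solving (1). That takes time polynomial in the length of the fractions, which need not be polynomial in the size of the instance. By Corollary V.4, the length needed has no computable bound at all, since such a bound would permit exhaustive search. Allowing real fractions does not restore membership in NP unless NP $=\exists\mathbb R$. The NP-hardness assertion of [1] is unaffected.

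## VI. Conclusion and Discussions

For directed networks, we have shown the following.

1. For each fixed $n\ge2$, the best constant approximation factor for maximum utilization is exactly $n$, unless P = NP. The lower bound needs only unit capacities, one destination and one demand per TM. With equally weighted TMs, $n$ is also the threshold for capacity augmentation under the $M/M/1$ cost.

2. The supremum of $U^{DO}/U^{FO}$ over instances with $n$ TMs is $n$, already on planar acyclic networks.

3. When $n$ is part of the input, approximation within $|V|^{1/2-\gamma}$ is NP-hard for every fixed $0<\gamma<1/2$.

4. Feasibility of two TMs is $\exists\mathbb R$-complete with real fractions. With rational fractions it is equivalent to H10($\mathbb Q$), and hence undecidable by [17] or [18].

In the worst case, then, no efficient method improves by a constant on the utilization guarantee of routing the mean TM, unless P = NP. This is compatible with the good performance that [1] reports for mixtures of TMs on a synthetic network.

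The hard instances of Theorem IV.1 use one-way links and contain directed cycles inside the boxes. We do not know the approximation threshold for acyclic networks, or for networks in which every link has a reverse link of equal capacity. In the acyclic case, Theorem IV.2 shows that a guarantee below $n$ cannot be proved by comparison with flow routing.

## References

[1] C. Zhang, Y. Liu, W. Gong, J. Kurose, R. Moll, and D. Towsley, "On optimal routing with multiple traffic matrices," UMass CMPSCI Technical Report 04-60, 2004; also in *INFOCOM*, 2005.

[2] D. G. Cantor and M. Gerla, "Optimal routing in a packet-switched computer network," *IEEE Transactions on Computers*, vol. C-23, 1974.

[3] R. G. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Transactions on Communications*, vol. 25, 1977.

[4] M. Chiesa, G. Rétvári, and M. Schapira, "Lying your way to better traffic engineering," technical report, arXiv:1610.02728, 2016.

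[5] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke, "Optimal oblivious routing in polynomial time," in *STOC*, 2003.

[6] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay, "Approximability of robust network design: The directed case," in *STACS*, 2022.

[7] S. Fortune, J. Hopcroft, and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoretical Computer Science*, vol. 10, 1980.

[8] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, and M. Yannakakis, "Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems," *Journal of Computer and System Sciences*, vol. 67, 2003.

[9] F. B. Shepherd and A. Vetta, "The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems," *Theory of Computing*, vol. 13, 2017.

[10] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific Journal of Mathematics*, vol. 9, 1959.

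[11] S. Fomin, "Loop-erased walks and total positivity," *Transactions of the AMS*, vol. 353, 2001.

[12] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is $\exists\mathbb R$-complete," in *STOC*, 2018.

[13] S. Junges, J.-P. Katoen, G. A. Pérez, and T. Winkler, "The complexity of reachability in parametric Markov decision processes," *Journal of Computer and System Sciences*, vol. 119, 2021.

[14] A. Itai, "Two-commodity flow," *Journal of the ACM*, vol. 25, 1978.

[15] C. Smoryński, *Logical Number Theory I*, Springer, 1991.

[16] B. Poonen, "Existence of rational points on smooth projective varieties," arXiv:0712.1782, 2007.

[17] OpenAI, "Hilbert's tenth problem over the rational numbers," preprint, github.com/openai/math, 2026.

[18] M. Bhargava and A. Burungale, "A Diophantine definition of $\mathbb Z$ in $\mathbb Q$," preprint, arXiv:2611.16130, 2026.

[19] D. E. Knuth, *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed., Addison-Wesley, 1998.

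## VII. Appendix A

**Proof of Lemma IV.5:**

We follow the rates from level 0 to level $N$. At the current level, let $\mathbf x_i=(a_i,b_i)$ be the pair of rates at position $i$ under $R_y$ and $R_z$. Each $v_i^\tau$ has a single outgoing link, so $0\le a_i,b_i\le n$. Each packet visits every level exactly once, so $\sum_ia_i=\sum_ib_i=m$. Define

$$[\mathbf x_i,\mathbf x_j]=a_ib_j-a_jb_i,\qquad \Delta=\sum_{i<j}[\mathbf x_i,\mathbf x_j].$$

The bracket is bilinear and alternating.

At level 0, the vector $a$ is supported on block $y$, and $b$ on the later block $z$. However the sources split their traffic, we therefore have $\Delta=m^2$ and

$$[\mathbf x_i,\mathbf x_j]\ge0\qquad\text{for all }i<j.\tag{7}$$

First, we consider the effect of one box. A box at positions $i,i+1$ replaces their two vectors by

$$\mathbf x_i'=\alpha_1\mathbf x_i+\alpha_2\mathbf x_{i+1},\qquad \mathbf x_{i+1}'=(1-\alpha_1)\mathbf x_i+(1-\alpha_2)\mathbf x_{i+1}.\tag{8}$$

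The coefficients are the same in both coordinates, because the routes do not depend on the source or on the TM. From (8),

$$[\mathbf x_i',\mathbf x_{i+1}']=(\alpha_1-\alpha_2)\,[\mathbf x_i,\mathbf x_{i+1}].\tag{9}$$

If (7) holds before the box, this is nonnegative by Lemma IV.4. Every other position lies before both $i$ and $i+1$, or after both. Since the coefficients in (8) are nonnegative, its brackets with the new vectors also have the sign required by (7). Processing the boxes one at a time, we conclude that (7) holds at every level.

Also, $\mathbf x_i'+\mathbf x_{i+1}'=\mathbf x_i+\mathbf x_{i+1}$. The terms of $\Delta$ with exactly one index in $\{i,i+1\}$ thus keep the same total. Only the term in (9) can change $\Delta$, and it stays nonnegative. So the box lowers $\Delta$ by at most $[\mathbf x_i,\mathbf x_{i+1}]$.

Second, we consider a whole round, using the vectors at its start. For $\mathbf x_i\ne0$, put $\pi_i=a_i/(a_i+b_i)\in[0,1]$. For two nonzero vectors,

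$$[\mathbf x_i,\mathbf x_j]=(a_i+b_i)(a_j+b_j)(\pi_i-\pi_j).\tag{10}$$

By (7), $\pi_i$ is nonincreasing along the positions where it is defined. A box with a zero input vector does not change $\Delta$. By (10), any other box lowers it by at most $4n^2(\pi_i-\pi_{i+1})$. The pairs of a round are disjoint and $\pi$ is monotone, so these differences sum to at most 1. One round therefore lowers $\Delta$ by at most $4n^2$.

Finally, at level $N$ we have $\Delta\ge m^2-4n^2N$. Since $\Delta\le\sum_{i<j}a_ib_j$,

$$\sum_{i\ge j}a_ib_j=m^2-\sum_{i<j}a_ib_j\le m^2-\Delta\le4n^2N.\qquad■$$

## VIII. Appendix B

**Proof of Lemma V.3:**

The unknowns are the fractions $\phi_{kl}(j)$, the rates $t_{y,k}(j)$ and $f_{y,kl}$, and auxiliary numbers $\eta_k(j)$. The system consists of conditions 1 and 2 of Section III-A, the equations (1), the inequalities $f_{y,kl}\le c_{kl}$, and

$$\eta_j(j)=0,\qquad \eta_k(j)=1+\sum_l\phi_{kl}(j)\,\eta_l(j)\quad(k\ne j).\tag{11}$$

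It has polynomial size.

Suppose that $\Phi$ is feasible, with fractions in $\mathbb K$. Packets are absorbed at their destinations with probability one, so (1) and (11) are nonsingular linear systems over $\mathbb K$ in the remaining unknowns. Their solutions are the data rates and the expected hop counts. They lie in $\mathbb K$ and satisfy the whole system.

Conversely, take a solution over $\mathbb K$. Suppose that condition 3 fails for a destination $j$, and let $Z$ be the nonempty set of nodes with no path to $j$ along positive fractions. Nodes of $Z$ forward traffic for $j$ only to nodes of $Z$. At a node $k\in Z$ minimizing $\eta_k(j)$, equation (11) gives $\eta_k(j)\ge1+\eta_k(j)$, a contradiction. Hence the fractions are destination routes. By uniqueness in (1), the numbers $f_{y,kl}$ are their link rates, so the routes are feasible. ■
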